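\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\ec}{\mathrm E}
\newcommand{\bc}{\mathrm B}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{On Decomposability and Capacity for Rank-Deficient MIMO Optical Intensity Channels With Per-Antenna Constraints}
\author{Claude}
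\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies optical intensity channels with $n$ transmit antennas, each under its own peak- and average-intensity constraint, and a channel matrix of any rank $r<n$. Chen, Li, Zhang, Zhang and Zhou determined which laws the noiseless output can have when $r=1$, and later work covered $r=n-1$. We prove a decomposition theorem for all these ranks, for both equality and inequality constraints on the averages. Feasibility is equivalent to a finite list of moment inequalities, and we identify a shortest such list for every channel. For fixed $r\ge2$ its length is at most $(n!)^r e^{O(n)}$. This order is attained for almost every positive channel matrix when the averages lie in $(0,1)$ and are equal or close enough to equal. Nevertheless, every feasible law is produced by a continuous signaling map under which all but $r$ antennas rest at zero, at the peak, or at one fixed level of their own. Under equality constraints we also find all laws that are maximal in the convex order, and show that a greatest one exists only for $r=1$. Finally, we determine both capacities at high signal-to-noise ratio up to $O(\sigma)$, where $\sigma$ is the standard deviation of the noise.
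\end{abstract}

\noindent\textbf{Index terms ---} Channel capacity, comonotonicity, convex order, multiple-input multiple-output, per-antenna intensity constraint, zonotope.

\section{Introduction}\label{sec:intro}

In optical wireless links with intensity modulation and direct detection, information is carried by the brightness of light sources. The inputs are therefore nonnegative and bounded, and power constraints act on their first moments. With additive Gaussian noise this gives the optical intensity channel (OIC).

When a single constraint limits the total average intensity, the high signal-to-noise ratio (SNR) capacity is known for one antenna~\cite{LMW}, for multiple-input single-output (MISO) channels~\cite{MWW}, and for multiple-input multiple-output (MIMO) channels~\cite{LMWW}. In that setting each noiseless output is best produced by its input of least energy. If every antenna has its own average constraint, no such fixed choice exists. One must first decide which random vectors $S$ can be written as $HX$, where $H$ is the channel matrix and $X\in[0,1]^n$ has a prescribed mean.

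Chen, Li, Zhang, Zhang and Zhou~\cite[Theorem~1]{Chen1} solved this problem for MISO channels. They showed that decomposability is equivalent to $n-1$ stop-loss inequalities, to domination by one particular law in the convex order, and to the existence of a comonotonic decomposition. The sequel~\cite{Chen2} treats matrices of rank $1$ and $n-1$ and finds the high-SNR capacity in those cases. It remarks that the general case appears intractable. For general matrices the low-SNR slope is studied in~\cite{CRA,Chen2}. We know of no equivalent-channel description or exact high-SNR capacity for general matrices of rank $2\le r\le n-2$.

This paper treats every rank $r<n$. As in~\cite{Chen1}, we consider the equal-cost channel (EC-OIC), whose averages are prescribed, and the bounded-cost channel (BC-OIC), whose averages are bounded above. Our results are the following.

\begin{enumerate}
\item \textit{Decomposition results:} All four equivalent claims of \cite[Theorem~1]{Chen1} are extended to rank $r$, and a fifth is added. A decomposition can always be taken to be a continuous function of $S$ under which at most $r$ antennas $k$ lie outside $\{0,t_k,1\}$, for fixed levels $t_k$. The moment criterion and this signaling map carry over to the BC-OIC. See Theorems~\ref{thm:ec} and~\ref{thm:bc}.

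\item \textit{Sharpness:} No system of moment inequalities describing the feasible laws is shorter than ours; see Theorem~\ref{thm:min}. Its worst-case length is linear in $n$ for $r=1$, but $(n!)^re^{O(n)}$ for each fixed $r\ge2$; see Theorem~\ref{thm:count}. For the EC-OIC, the maximal laws in the convex order are exactly those of binary threshold inputs, and for $r\geq 2$ there is no greatest law; see Theorem~\ref{thm:max}.

\item \textit{Capacity:} Both channels are equivalent to $r$-dimensional Gaussian channels under moment constraints. Their high-SNR capacities are given, up to $O(\sigma)$, by an explicit convex program in $n$ variables; see Corollary~\ref{cor:cap} and Theorem~\ref{thm:cap}.
\end{enumerate}

Several ingredients come from earlier work. The possible means of $X$ form an integral of convex sets in the sense of Aumann~\cite{Aumann}, so a criterion with infinitely many inequalities is standard. For uniform $S$ this integral is the fiber polytope of Billera and Sturmfels~\cite{BS}, whose normal fan is a discriminantal arrangement~\cite{MS,BB}. Our first reduction, to finitely many inequalities, is their idea. The work here is to decide which of those inequalities a given mean vector needs, and to construct structured decompositions. Our minimum-cost functions are weighted versions of the minimum energy of~\cite{LMWW}. Our notion of comonotonicity is a special form of the multivariate one of~\cite{EGH,CDG}, which extends the scalar theory of~\cite{LM}.

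Sec.~\ref{sec:model} sets up the problem and Sec.~\ref{sec:prelim} collects the tools. The decomposition results are stated in Sec.~\ref{sec:results} and the capacity bounds in Sec.~\ref{sec:cap}. Sec.~\ref{sec:proofs} derives the decomposition results, Sec.~\ref{sec:signal} discusses signaling, and Sec.~\ref{sec:concl} concludes. Table~\ref{tab:not} lists the notation.

\begin{table}[ht]
\centering
\caption{Notation.}\label{tab:not}
\begin{tabular}{|c||l|}
\hline
$[n]$, $(y)_+$ & $\{1,\dots,n\}$ and $\max\{y,0\}$\\ \hline
$\one$, $e_k$ & All-one vector and $k$-th unit vector\\ \hline
$x\preccurlyeq y$ & $x_k\le y_k$ for all $k$\\ \hline
$x_J$, $H_J$ & Entries of $x$ and columns of $H$ indexed by $J$\\ \hline
Basis $\cU$ & Set of $r$ indices such that $H_\cU$ is invertible\\ \hline
$\|\cdot\|$, $\vol$, $\conv$ & Euclidean norm, volume, convex hull\\ \hline
$\mathsf h(\cdot)$, $\mathsf I(\cdot\,;\cdot)$ & Differential entropy and mutual information, in nats\\ \hline
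\end{tabular}
\end{table}

\section{Channel Model, Problem Formulation, and Outline}\label{sec:model}

\subsection{Channel Model}

The channel is
\[
Y=HX+Z,\qquad X\in[0,1]^n,\qquad Z\sim\mathcal N(0,\sigma^2I_r),
\]
with $Z$ independent of $X$. Throughout, $H\in\R^{r\times n}$ has rank $r$, where $1\le r<n$, and its columns $h_1,\dots,h_n$ are nonzero. A general matrix is reduced to full row rank by projecting the output onto its column space, and zero columns can be deleted. If $r=n$, then $HX$ determines $X$ and there is nothing to decompose.

The entries of $H$ may have either sign. We call $H$ \emph{pointed} if some $u$ satisfies $h_k\T u>0$ for all $k$. Every channel with nonnegative gains is pointed.

An input is \emph{feasible} if it satisfies the relevant one of two constraints:
\begin{enumerate}
\item EC-OIC: $\E[X]=\alpha$, where $\alpha\in(0,1)^n$.
\item BC-OIC: $\E[X]\preccurlyeq\alpha$, where $\alpha\in(0,1]^n$.
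\end{enumerate}
These ranges of $\alpha$ are assumed in all statements. The excluded values make an antenna constant, and it can then be removed. The symbol $\diamond\in\{\ec,\bc\}$ stands for either channel. The capacity $\mathsf C_\diamond(H,\alpha,\sigma)$ is the supremum of $\mathsf I(X;Y)$ over feasible inputs.

\subsection{Problem Formulation}

The equivalent input $S=HX$ takes values in the zonotope $\cS=H[0,1]^n$, and $\mathsf I(X;Y)=\mathsf I(S;S+Z)$. We call a random vector $S$, or its law, \emph{feasible} if it is distributed as $HX$ for a feasible $X$. For the EC-OIC we also say that $S$ is \emph{$(H,\alpha)$-decomposable}. The problem is to describe the feasible laws and to recover an input from each of them.

\subsection{Outline of Approach}

\begin{itemize}
\item \textit{Stage 1:} Give antenna $k$ a price $\lambda_k$. For feasible $S$, the cheapest way to produce $S$ costs at most $\lambda\T\alpha$ on average. For the BC-OIC the prices are nonnegative.
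\item \textit{Stage 2:} Conversely, if these inequalities hold, a fixed-point argument gives a decomposition. It uses marginal costs that are translates of the floor function, so that each antenna has only one intermediate resting level.
\item \textit{Stage 3:} Finitely many ``rigid'' prices suffice. One of them is needed exactly when $\alpha$ is interior to the convex hull of its cheapest inputs.
\item \textit{Stage 4:} For the maximum-entropy law the whole list is replaced by one optimal price vector, which yields the high-SNR capacity.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Minimum-Cost Functions}

For $s\in\cS$ and $\lambda\in\R^n$ let
\[
\cF(s)=\{x\in[0,1]^n:Hx=s\},\qquad f_\lambda(s)=\min_{x\in\cF(s)}\lambda\T x .
\]
For $c\geq0$ the definition gives
\begin{equation}\label{eq:props}
f_{\lambda+H\T u}(s)=f_\lambda(s)+u\T s,\qquad f_{c\lambda}=cf_\lambda,\qquad f_{\lambda+\nu}\ge f_\lambda+f_\nu .
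\end{equation}
By linear programming duality,
\[
f_\lambda(s)=\max_{u\in\R^r}\Big\{u\T s-\sum_{k=1}^n(h_k\T u-\lambda_k)_+\Big\}.
\]
The maximum is attained at a vertex of the arrangement of hyperplanes $h_k\T u=\lambda_k$, that is, at $u_\cU=(H_\cU\T)^{-1}\lambda_\cU$ for some basis $\cU$. So $f_\lambda$ is a maximum of finitely many affine functions. We use this maximum to extend it to a convex Lipschitz function on $\R^r$.

Let $\Gamma_\lambda=\{x\in[0,1]^n:\lambda\T x=f_\lambda(Hx)\}$ be the set of cheapest inputs. Complementary slackness gives $\Gamma_\lambda=\bigcup_uG_\lambda(u)$, where $G_\lambda(u)$ is the face
\[
G_\lambda(u)=\{x\in[0,1]^n:\ x_k=1\text{ if }h_k\T u>\lambda_k,\ \ x_k=0\text{ if }h_k\T u<\lambda_k\}.
\]
Choosing $u$ with $h_k\T u=\lambda_k$ shows that, for every $\lambda$ and $k$,
\begin{equation}\label{eq:edge}
\Gamma_\lambda\text{ contains two binary vectors that differ only in coordinate }k.
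\end{equation}
Hence $\conv\Gamma_\lambda$ is an $n$-dimensional polytope with binary vertices.

\subsection{Circuits}

A \emph{circuit} is a unit vector in $\ker H$ whose support is minimal under inclusion. Its support determines it up to sign, so there are finitely many. Every nonzero $v\in\ker H$ is a positive combination of circuits $z$ such that $z_kv_k>0$ whenever $z_k\ne0$~\cite{Rock69}. In particular, the circuits span $\ker H$.

A \emph{chamber} is the closure of a connected component of the set $\{\lambda\in\R^n:\lambda\T z\neq0\text{ for all circuits }z\}$. A vector $z$ is \emph{admissible} at $x$ if $x+\epsilon z\in[0,1]^n$ for small $\epsilon>0$.

\begin{proposition}\label{prop:circ}
\begin{enumerate}
\item A point $x\in[0,1]^n$ lies in $\Gamma_\lambda$ if and only if $\lambda\T z\ge0$ for every circuit $z$ admissible at $x$.
\item $\Gamma_{\lambda'}\subseteq\Gamma_\lambda$ for all $\lambda'$ close enough to $\lambda$.
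\item For each $s\in\cS$, the map $\lambda\mapsto f_\lambda(s)$ is linear on each chamber.
\item If all binary points of $\Gamma_\lambda$ lie in $\Gamma_{\lambda'}$, then every circuit orthogonal to $\lambda$ is orthogonal to $\lambda'$.
\end{enumerate}
\end{proposition}

\begin{proof}
In 1, necessity is clear. For sufficiency, if $x'\in\cF(Hx)$ and $x'\ne x$, then $x'-x$ is a positive combination of circuits admissible at $x$.

By 1, $\Gamma_{\lambda'}\subseteq\Gamma_\lambda$ as soon as every circuit with $\lambda\T z<0$ has $(\lambda')\T z<0$. This holds for $\lambda'$ near $\lambda$, which gives 2. It also holds when $\lambda'$ is interior to a chamber containing $\lambda$. One point $x\in\Gamma_{\lambda'}\cap\cF(s)$ then satisfies $f_\lambda(s)=\lambda\T x$ on the whole chamber, which gives 3.

For 4, let $z$ be a circuit with support $J$ and $\lambda\T z=0$. As $z_J$ spans $\ker H_J$, there is $u$ with $h_k\T u=\lambda_k$ for all $k\in J$. The coordinates in $J$ are free on $G_\lambda(u)$. So $z$ is admissible at one vertex of this face and $-z$ at another. Both vertices lie in $\Gamma_{\lambda'}$, and 1 gives $(\lambda')\T z=0$.
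\end{proof}

\subsection{Rigid and Essential Prices}

\begin{definition}\label{def:rigid}
Let $\cR_\ec$ be the set of unit vectors $\lambda\in\ker H$ such that the circuits orthogonal to $\lambda$ span a space of dimension $n-r-1$. Let $\cR_\bc$ be the set of unit vectors $\lambda\succcurlyeq0$ such that the circuits and the vectors $e_k$ orthogonal to $\lambda$ together span a space of dimension $n-1$. The members of these finite sets are the \emph{rigid} prices. Put
\[
\mathcal P^\ec_\lambda=\conv\Gamma_\lambda,\qquad
\mathcal P^\bc_\lambda=\conv\Gamma_\lambda+\{v\succcurlyeq0:\lambda\T v=0\}.
\]
The set of \emph{essential} prices and its size are
\[
\Lambda_\diamond(H,\alpha)=\{\lambda\in\cR_\diamond:\ \alpha\in\operatorname{int}\mathcal P^\diamond_\lambda\},\qquad N_\diamond(H,\alpha)=|\Lambda_\diamond(H,\alpha)|.
\]
\end{definition}

\subsection{Convex Order, Comonotonicity, and Threshold Vectors}

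For bounded random vectors, $S\cx S'$ means that $\E[\varphi(S)]\le\E[\varphi(S')]$ for every convex $\varphi:\R^r\to\R$.

\begin{definition}
An input $X$ is \emph{$H$-comonotonic} if $X_k=g_k(h_k\T U)$ for all $k$, where $U$ is a random vector in $\R^r$ and each $g_k:\R\to[0,1]$ is nondecreasing.
\end{definition}

\begin{definition}
A random vector $T\in\{0,1\}^n$ is a \emph{threshold vector} if there are $\lambda\in\R^n$ and points $u_b\in\R^r$, one for each $b$ in the support of $T$, such that
\begin{equation}\label{eq:thr}
(2b_k-1)(h_k\T u_b-\lambda_k)>0\qquad\text{for all such $b$ and all }k\in[n].
\end{equation}
\end{definition}

Thus antenna $k$ is on exactly when $h_k\T u_T$ exceeds a fixed threshold. For $r=1$ and positive gains, the two notions are ordinary comonotonicity and its binary case.

\subsection{Three-Level Maps}

Call $a\in\R^n$ \emph{tie-free} if $z\T(a+m)\neq0$ for all circuits $z$ and all $m\in\mathbb Z^n$. This excludes only countably many hyperplanes.

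\begin{definition}
For tie-free $a$ and $t\in[0,1]^n$, the \emph{three-level map} $\xi_{a,t}:\cS\to[0,1]^n$ is
\begin{equation}\label{eq:xi}
\xi_{a,t}(s)=\operatorname*{arg\,min}_{x\in\cF(s)}\Phi_{a,t}(x),\qquad
\Phi_{a,t}(x)=\sum_{k=1}^n\big(a_kx_k+(x_k-t_k)_+\big).
\end{equation}
\end{definition}

\begin{proposition}\label{prop:three}
Write $\xi=\xi_{a,t}$.
\begin{enumerate}
\item The minimizer in \eqref{eq:xi} is unique, and $\xi_k(s)\notin\{0,t_k,1\}$ for at most $r$ indices $k$.
\item The map $\xi$ is continuous. The set $\cS$ is tiled by finitely many parallelepipeds, on each of which $\xi$ is affine and $n-r$ of its coordinates are constant.
\item For every random vector $S$ in $\cS$, the input $\xi(S)$ is $H$-comonotonic.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Let $x$ be a minimizer and $J=\{k:x_k\notin\{0,t_k,1\}\}$. Suppose a circuit $z$ is supported in $J$. For small $\epsilon$ of either sign, $x+\epsilon z\in\cF(s)$, and the cost changes by $\epsilon z\T(a+m)$ for a fixed binary $m$. This contradicts minimality. So the columns of $H_J$ are independent, and $x$ is determined by $s$, $J$ and $x_{[n]\setminus J}$. The minimizers therefore form a finite convex set, which is a single point.

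2. Define
\begin{equation}\label{eq:five}
I_k(y)=\{0\},\ [0,t_k],\ \{t_k\},\ [t_k,1],\ \{1\}
\quad\text{for}\quad y<0,\ \ y=0,\ \ 0<y<1,\ \ y=1,\ \ y>1,
\end{equation}
respectively. The minimizers of $\Phi_{a,t}(x)-u\T Hx$ on the cube form the box $D(u)=\prod_kI_k(h_k\T u-a_k)$. Linear programming duality gives
\begin{equation}\label{eq:boxes}
\xi(\cS)=\bigcup_{u\in\R^r}D(u).
\end{equation}
There are finitely many distinct boxes, so this set is compact. By 1, $H$ maps it bijectively onto $\cS$. Hence the inverse $\xi$ is continuous.

Let $J(u)=\{k:h_k\T u-a_k\in\{0,1\}\}$. A circuit supported in $J(u)$ would satisfy $z\T(a+m)=z\T H\T u=0$ for a binary $m$. So $H_{J(u)}$ has independent columns, and $HD(u)$ is a parallelepiped of dimension at most $r$. Those of dimension $r$ cover $\cS$, because their union is closed and has full measure in $\cS$. Their interiors are disjoint, because distinct boxes have disjoint relative interiors and $H$ is injective on \eqref{eq:boxes}.

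3. For $0<\delta<1$, let $g_k$ interpolate linearly the points
\[
(a_k,0),\quad(a_k+\delta,t_k),\quad(a_k+1,t_k),\quad(a_k+1+\delta,1),
\]
and be constant outside their range. Fix one $u$ for each box. Given $x\in D(u)$ and $k\in J(u)$, let $\tau_k\in[0,1]$ be the relative position of $x_k$ in its interval, with $\tau_k=0$ if the interval is a point. Let $v$ be the least-norm solution of $h_k\T v=\tau_k$, $k\in J(u)$. These vectors $v$ are uniformly bounded.

For $k\in J(u)$ we have $g_k(h_k\T(u+\delta v))=x_k$ by construction. For $k\notin J(u)$ the same holds once $\delta$ is small, since $h_k\T u-a_k$ has positive distance from $\{0,1\}$. One $\delta$ serves all boxes. Using the first box that contains $\xi(S)$ defines the required random vector $U=u+\delta v$.
\end{proof}

\section{Conditions for Decomposability and Equivalent Capacity Expressions}\label{sec:results}

\subsection{Decomposition Results}

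Fix any basis $\cU_0$. The first theorem concerns the EC-OIC.

\begin{theorem}\label{thm:ec}
Let $\alpha\in(0,1)^n$, and let $S$ be a random vector in $\cS$ with $\E[S]=H\alpha$. The following are equivalent.
\begin{enumerate}
\item $S$ is $(H,\alpha)$-decomposable.
\item $\E[f_\lambda(S)]\le\lambda\T\alpha$ for every $\lambda\in\Lambda_\ec(H,\alpha)$.
\item $S\cx HT$ for some threshold vector $T$ with mean $\alpha$.
\item $S=HX$ for some $H$-comonotonic $X$ with mean $\alpha$.
\item $\E[\xi_{a,t}(S)]=\alpha$ for some three-level map with $t_k=1$ for all $k\in\cU_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Sec.~\ref{sec:pf12}.
\end{proof}

The counterpart for the BC-OIC needs no condition on $\E[S]$.

\begin{theorem}\label{thm:bc}
Let $\alpha\in(0,1]^n$, and let $S$ be a random vector in $\cS$. The following are equivalent.
\begin{enumerate}
\item $S$ is feasible for the BC-OIC.
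\item $\E[f_\lambda(S)]\le\lambda\T\alpha$ for every $\lambda\in\Lambda_\bc(H,\alpha)$.
\item $\E[\xi_{a,t}(S)]\preccurlyeq\alpha$ for some three-level map with $t_k=1$ for all $k\in\cU_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Sec.~\ref{sec:pf12}.
\end{proof}

\begin{remark}[The MISO case]\label{rem:miso}
Let $r=1$, $h_k>0$ and $1>\alpha_1>\dots>\alpha_n>0$. The circuits are proportional to the vectors $e_j/h_j-e_k/h_k$. So $\lambda\in\cR_\ec$ requires the ratios $\lambda_k/h_k$ to take exactly two values. Adding a multiple of $H\T$ and rescaling do not change the inequality in claim~2. We may thus take $\lambda_k=0$ on a nonempty proper subset $J$ and $\lambda_k=h_k$ elsewhere. Then $\Gamma_\lambda$ consists of the faces $\{x_{[n]\setminus J}=0\}$ and $\{x_J=\one\}$, and
\[
f_\lambda(s)=\Big(s-\sum_{j\in J}h_j\Big)_+,\qquad
\mathcal P^\ec_\lambda=\Big\{x\in[0,1]^n:\min_{j\in J}x_j\ge\max_{k\notin J}x_k\Big\}.
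\]
Of the $2^n-2$ rigid prices, the essential ones are those with $J=[1],\dots,[n-1]$. They give the stop-loss inequalities of \cite[Theorem~1]{Chen1}, and $HT$ has the maximally convex distribution of that paper. For the BC-OIC, $J=\emptyset$ is added, which gives the $n$ inequalities of \cite[Theorem~2]{Chen1}.
\end{remark}

\subsection{Sharpness of the Conditions}

The lists in Theorems~\ref{thm:ec} and~\ref{thm:bc} cannot be shortened, even by choosing other test functions.

\begin{theorem}\label{thm:min}
Fix $\diamond\in\{\ec,\bc\}$. Consider all laws on $\cS$ if $\diamond=\bc$, and those with mean $H\alpha$ if $\diamond=\ec$. Let $\varphi_1,\dots,\varphi_N$ be bounded Borel functions on $\cS$. Suppose that a law $\mu$ in this class is feasible if and only if $\int\varphi_i\,d\mu\le0$ for all $i$. Then $N\ge N_\diamond(H,\alpha)$.
\end{theorem}

\begin{proof}
See Sec.~\ref{sec:pfmin}.
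\end{proof}

Together with elementary estimates for the number of rigid prices, this shows that the short description in~\cite{Chen1} does not persist in any fixed higher rank.

\begin{theorem}\label{thm:count}
For each $r\ge2$ there is a constant $C=C(r)$ such that the following hold for all $n>r$.
\begin{enumerate}
\item $N_\diamond(H,\alpha)\le C^n(n!)^r$ for all $H$, $\alpha$ and $\diamond$.
\item For Lebesgue-almost every pointed $H$ there is an open set $\Omega\subseteq(0,1)^n$ containing $\{\beta\one:0<\beta<1\}$ such that
\[
N_\bc(H,\alpha)\ge N_\ec(H,\alpha)\ge C^{-n}(n!)^r\qquad\text{for all }\alpha\in\Omega .
\]
\item For almost every $H$, the average of $N_\ec(H,\alpha)$ over $\alpha\in(0,1)^n$ is at least $C^{-n}(n!)^{r-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

In claim 3 of Theorem~\ref{thm:ec} the dominating law depends on $S$. The next result shows that every threshold law is needed.

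\begin{theorem}\label{thm:max}
Let $\alpha\in(0,1)^n$. The maximal elements of the set of $(H,\alpha)$-decomposable laws under $\cx$ are exactly the laws of $HT$, where $T$ is a threshold vector with mean $\alpha$. The set has a greatest element if and only if $r=1$.
\end{theorem}

\begin{proof}
See Sec.~\ref{sec:pfmax}.
\end{proof}

\subsection{Equivalent Capacity Expressions}

\begin{corollary}\label{cor:cap}
For every $\sigma>0$, the capacity $\mathsf C_\diamond(H,\alpha,\sigma)$ is the supremum of $\mathsf I(S;S+Z)$ over the laws on $\cS$ that satisfy
\[
\E[f_\lambda(S)]\le\lambda\T\alpha\qquad\text{for all }\lambda\in\Lambda_\diamond(H,\alpha),
\]
and also $\E[S]=H\alpha$ if $\diamond=\ec$. Restricting the input to the form $X=\xi_{a,t}(S)$ does not reduce the capacity.
\end{corollary}

\begin{proof}
Combine $\mathsf I(X;Y)=\mathsf I(S;S+Z)$ with Theorems~\ref{thm:ec} and~\ref{thm:bc}.
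\end{proof}

\section{Capacity Bounds and High-SNR Asymptotics}\label{sec:cap}

Although Corollary~\ref{cor:cap} may involve very many constraints, the entropy maximization behind it has only $n$ dual variables. Define
\begin{equation}\label{eq:gamma}
W(\lambda)=\int_\cS e^{-f_\lambda(s)}\,ds,\qquad
\gamma_\diamond=\min_\lambda\big\{\lambda\T\alpha+\log W(\lambda)\big\},
\end{equation}
where $\lambda$ ranges over $\R^n$ for the EC-OIC and over $[0,\infty)^n$ for the BC-OIC. The objective is convex by \eqref{eq:props} and H\"older's inequality. Appendix~\ref{app:cap} shows that the minimum is attained. The integral is evaluated by the tiling method of~\cite{LMWW}.

\begin{proposition}\label{prop:W}
If $\lambda$ is orthogonal to no circuit, then
\[
W(\lambda)=\sum_{\text{bases }\cU}|\det H_\cU|\ \prod_{k\in\cU}\frac{1-e^{-\lambda_k}}{\lambda_k}\ \prod_{k\notin\cU:\ h_k\T u_\cU>\lambda_k}e^{-\lambda_k},
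\]
where $u_\cU=(H_\cU\T)^{-1}\lambda_\cU$ and the quotient is $1$ at $\lambda_k=0$. The other values of $W$ follow by continuity.
\end{proposition}

\begin{proof}
Apply the proof of parts 1 and 2 of Proposition~\ref{prop:three} to the linear cost $\lambda\T x$, for which only $\lambda\T z\neq0$ is needed. It shows that $H$ is injective on $\Gamma_\lambda$, and that the images of the $r$-dimensional faces $G_\lambda(u)$ tile $\cS$. These faces are the $G_\lambda(u_\cU)$, with free coordinates $\cU$. Substitute $s=Hx$ on each of them.
\end{proof}

\begin{theorem}[High-SNR capacity]\label{thm:cap}
For either channel there is a constant $\kappa=\kappa(H,\alpha)$ such that, for $0<\sigma\le1$,
\[
\frac r2\log\Big(1+\frac{e^{2\gamma_\diamond/r}}{2\pi e\sigma^2}\Big)
\le\mathsf C_\diamond(H,\alpha,\sigma)
\le\gamma_\diamond-\frac r2\log(2\pi e\sigma^2)+\kappa\sigma .
\]
The lower bound holds for all $\sigma>0$. In particular, as $\sigma\downarrow0$,
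\[
\mathsf C_\diamond(H,\alpha,\sigma)=r\log\frac1\sigma-\frac r2\log(2\pi e)+\gamma_\diamond+O(\sigma).
\]
If $\lambda^*$ is a minimizer in \eqref{eq:gamma}, the density $e^{-f_{\lambda^*}}/W(\lambda^*)$ on $\cS$ is feasible, and its mutual information is at least the lower bound.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cap}.
\end{proof}

The limit was found for $r=1$ in~\cite{Chen1} and for $r=n-1$ in~\cite{Chen2}. The general principle that maximum entropy determines such limits is \cite[Theorem~1]{Chen2}.

\section{Derivation of Decomposition Results}\label{sec:proofs}

In this section all laws are on $\cS$, and in the case $\diamond=\ec$ they have mean $H\alpha$. The \emph{slack} of a law $\mu$ at $\lambda$ is
\[
\Delta_\lambda(\mu)=\lambda\T\alpha-\int f_\lambda\,d\mu .
\]
If $\mu$ is the law of $HX$, then
\begin{equation}\label{eq:slack}
\Delta_\lambda(\mu)=\lambda\T(\alpha-\E[X])+\E\big[\lambda\T X-f_\lambda(HX)\big].
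\end{equation}
For feasible $X$, with $\lambda\succcurlyeq0$ if $\diamond=\bc$, both terms are nonnegative. The second vanishes exactly when $X\in\Gamma_\lambda$ almost surely.

\subsection{A Three-Level Map With a Prescribed Mean}

\begin{lemma}\label{lem:fix}
Let $S$ be a random vector in $\cS$, and let $m\in\R^n$ satisfy $\E[f_\lambda(S)]\le\lambda\T m$ for all $\lambda\in\R^n$. Then $\E[\xi_{a,t}(S)]=m$ for some three-level map with $t_k=1$ on $\cU_0$.
\end{lemma}

\begin{proof}
Taking $\lambda=\pm H\T u$ shows that $\E[S]=Hm$.

\emph{Step 1: a continuous family.} Fix a tie-free $\theta$ and let $L=\{c\in\R^n:c_{\cU_0}=0\}$. For $c\in L$ put, coordinatewise,
\[
a(c)=\theta+\lfloor c\rfloor,\qquad t(c)=\one-(c-\lfloor c\rfloor).
\]
Then $a(c)$ is tie-free and $t_k(c)=1$ on $\cU_0$. Write $\Phi_c$ and $\xi_c$ for the corresponding cost and map. We have
\[
\Phi_c(x)=\sum_{k=1}^n\int_0^{x_k}\big(\theta_k+\lfloor c_k+y\rfloor\big)\,dy .
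\]
So $\Phi_c(x)$ is jointly continuous in $(c,x)$, although $a(c)$ and $t(c)$ jump. Its minimizer on the compact set $\cF(s)$ is unique, and hence continuous in $c$. By bounded convergence,
\[
R(c)=\E[\xi_c(S)]-m
\]
is a continuous map from $L$ to $\ker H$.

The integral formula also gives $|\Phi_c(x)-c\T x|\le K$ on the cube, where $K=n+\sum_k|\theta_k|$. Thus $c\T\xi_c(s)\le f_c(s)+2K$, and the hypothesis yields
\begin{equation}\label{eq:2K}
c\T R(c)\le2K\qquad\text{for all }c\in L .
\end{equation}

\emph{Step 2: approximate zeros.} We use a standard form of Brouwer's theorem \cite[Sec.~9.1]{Evans}: a continuous vector field $V$ on a Euclidean space, with $c\T V(c)\ge0$ on a sphere about the origin, has a zero in the enclosed ball.

Let $\Pi$ be the orthogonal projection onto $L$, and let $\epsilon>0$. By \eqref{eq:2K}, the field $V(c)=\epsilon c-\Pi R(c)$ on $L$ satisfies $c\T V(c)\ge\epsilon\|c\|^2-2K$. So it has a zero $c_\epsilon$, and $\epsilon\|c_\epsilon\|^2\le2K$. Therefore
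\[
\|\Pi R(c_\epsilon)\|=\epsilon\|c_\epsilon\|\le\sqrt{2K\epsilon}.
\]
As $\cU_0$ is a basis, $\Pi$ is injective on $\ker H$. Hence $R(c_\epsilon)\to0$ as $\epsilon\downarrow0$.

\emph{Step 3: the limit.} The points $c_\epsilon$ may be unbounded, so we use compactness of the maps instead. For a tie-free $a$, each $u\in\R^r$ determines a word of length $n$ that records which of the five cases in \eqref{eq:five} holds for each $h_k\T u-a_k$. Call the set of all these words the \emph{type} of $a$. There are finitely many types. By \eqref{eq:boxes}, $\xi_{a,t}$ depends only on $t$ and the type of $a$.

Choose $\epsilon_j\downarrow0$ such that all $a(c_{\epsilon_j})$ have the type of one tie-free vector $a^*$, and $t^j=t(c_{\epsilon_j})$ converges to some $t^*$. Then $\xi_{c_{\epsilon_j}}=\xi_{a^*,t^j}$. The costs $\Phi_{a^*,t^j}$ converge uniformly to $\Phi_{a^*,t^*}$, whose minimizers are unique. So $\xi_{a^*,t^j}\to\xi_{a^*,t^*}$ pointwise. Bounded convergence gives $\E[\xi_{a^*,t^*}(S)]=m$, and $t^*_k=1$ on $\cU_0$.
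\end{proof}

\subsection{Reduction to Essential Prices}

\begin{lemma}\label{lem:rigid}
A law $\mu$ is feasible if and only if $\Delta_\lambda(\mu)\ge0$ for all $\lambda\in\cR_\diamond$. In that case, for $S\sim\mu$, some three-level map with $t_k=1$ on $\cU_0$ makes $\xi_{a,t}(S)$ a feasible input.
\end{lemma}

\begin{proof}
Necessity follows from \eqref{eq:slack}. For sufficiency let $\mathcal K_\ec=\ker H$ and $\mathcal K_\bc=[0,\infty)^n$. The intersection of $\mathcal K_\diamond$ with a chamber is a polyhedral cone containing no line. It is generated by its extreme rays. On such a ray the active constraints have rank $\dim\mathcal K_\diamond-1$, so the ray is spanned by a rigid price. Part 3 of Proposition~\ref{prop:circ} now gives $\Delta_\lambda(\mu)\ge0$ on all of $\mathcal K_\diamond$.

If $\diamond=\ec$, the slack is unchanged by adding $H\T u$ to $\lambda$. It is therefore nonnegative on $\R^n$, and Lemma~\ref{lem:fix} applies with $m=\alpha$.

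If $\diamond=\bc$, consider $p(\lambda)=\int f_\lambda\,d\mu$. This function is finite, concave and positively homogeneous on $\R^n$. Hence $p(\lambda)=\min_{m\in\mathcal M}\lambda\T m$, where
\[
\mathcal M=\{m:\lambda\T m\ge p(\lambda)\text{ for all }\lambda\in\R^n\}
\]
is nonempty, compact and convex \cite[Sec.~13]{Rock70}. If $\mathcal M$ had no point $m\preccurlyeq\alpha$, strict separation would give $\lambda\succcurlyeq0$ with $\lambda\T\alpha<p(\lambda)$, a negative slack. So such a point exists, and Lemma~\ref{lem:fix} applies to it.
\end{proof}

We next fix a reference law. Let $X^0$ have support exactly $\{0,1\}^n\cup\{\tfrac12\one\}$, with mean $\alpha$ if $\diamond=\ec$ and mean $\alpha/2$ if $\diamond=\bc$. It exists because that mean is interior to the cube. Let $\mu^0$ be the law of $HX^0$, and let $\mathcal V$ be its finite support. Then
\begin{equation}\label{eq:strict}
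\Delta_\lambda(\mu^0)>0\qquad\text{for all }\lambda\in\cR_\diamond .
\end{equation}
For $\diamond=\bc$, the first term of \eqref{eq:slack} is positive. For $\diamond=\ec$ the second is, because $\frac12\one-\epsilon\lambda$ is a cheaper input than $\frac12\one$ with the same image.

\begin{lemma}\label{lem:ess}
If $\mu$ is infeasible, then $\Delta_\lambda(\mu)<0$ for some $\lambda\in\Lambda_\diamond(H,\alpha)$.
\end{lemma}

\begin{proof}
Let $\tau$ be the largest number in $[0,1]$ for which $\mu^\tau=(1-\tau)\mu^0+\tau\mu$ has nonnegative slack at every rigid price. By Lemma~\ref{lem:rigid} and \eqref{eq:strict}, $0<\tau<1$, the law $\mu^\tau$ is feasible, and $\Delta_\lambda(\mu^\tau)=0$ for some rigid $\lambda$. For this price $\Delta_\lambda(\mu)<0$. We show that it is essential.

Let $X$ be a feasible input with $HX\sim\mu^\tau$, and put $v=\alpha-\E[X]$. By \eqref{eq:slack}, $X\in\Gamma_\lambda$ almost surely and $\lambda\T v=0$. Also $v=0$ if $\diamond=\ec$, and $v\succcurlyeq0$ if $\diamond=\bc$. So $\Gamma_\lambda+v\subseteq\mathcal P^\diamond_\lambda$ and $\alpha\in\mathcal P^\diamond_\lambda$.

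Suppose $\alpha$ is a boundary point. Take $w\neq0$ with $w\T q\le w\T\alpha$ for all $q\in\mathcal P_\lambda^\diamond$, and let $\omega=w\T\E[X]$. Then $w\T x\le\omega$ on $\Gamma_\lambda$. Consequently $w\T X=\omega$ almost surely.

By Proposition~\ref{prop:circ}, we can choose $\epsilon>0$ such that $\lambda'=\lambda-\epsilon w$ satisfies $\Gamma_{\lambda'}\subseteq\Gamma_\lambda$. Let $b$ be a binary point of $\Gamma_{\lambda'}$. Since $Hb$ is an atom of $\mu^\tau$, there is $x\in\cF(Hb)\cap\Gamma_\lambda$ with $w\T x=\omega$. We have $\lambda\T b=\lambda\T x$ and $(\lambda')\T b\le(\lambda')\T x$, so $w\T b\ge\omega$. The reverse inequality holds because $b\in\Gamma_\lambda$.

Thus $w\T b$ is the same for all binary $b\in\Gamma_{\lambda'}$. By \eqref{eq:edge} this forces $w=0$, a contradiction.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ec} and~\ref{thm:bc}}\label{sec:pf12}

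Lemmas~\ref{lem:rigid} and~\ref{lem:ess}, together with $H\xi_{a,t}(s)=s$, prove Theorem~\ref{thm:bc}. They also prove the equivalence of claims 1, 2 and 5 of Theorem~\ref{thm:ec}. Proposition~\ref{prop:three} gives $5\Rightarrow4$, and $4\Rightarrow1$ is immediate. For $3\Rightarrow2$, convexity of $f_\lambda$ gives
\[
\E[f_\lambda(S)]\le\E[f_\lambda(HT)]\le\lambda\T\alpha .
\]

It remains to prove $1\Rightarrow3$. For an input $X$, let $X^\circ$ be a binary vector whose entries, given $X$, are independent with means $X_k$. Then $\E[X^\circ]=\E[X]$, Jensen's inequality gives $HX\cx HX^\circ$, and
\begin{equation}\label{eq:round}
\E\|HX^\circ\|^2=\E\|HX\|^2+\sum_k\|h_k\|^2\,\E[X_k(1-X_k)].
\end{equation}
Under claim 1, the laws of binary vectors $T$ with $\E[T]=\alpha$ and $S\cx HT$ therefore form a nonempty set, which is compact. Choose $T$ in it to maximize $\E\|HT\|^2$, and write $p_b=\Prob\{T=b\}$.

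Suppose the homogeneous system \eqref{eq:thr}, in the unknowns $\lambda$ and $u_b$, has no solution. By Gordan's theorem of the alternative, some combination of its left-hand sides with coefficients $y_{b,k}\ge0$, not all zero, vanishes identically. Define $d_b\in\R^n$ by $d_{b,k}=(1-2b_k)y_{b,k}$. The coefficients of $u_b$ and of $\lambda$ give
\[
Hd_b=0\quad\text{for each }b,\qquad\sum_bd_b=0 .
\]
Each $d_b$ is admissible at $b$. So for small $\epsilon>0$ the vector $X=T+\epsilon d_T/p_T$ lies in the cube, has mean $\alpha$, and satisfies $HX=HT$. With positive probability it has an entry in $(0,1)$. Then $X^\circ$ belongs to the set above, and \eqref{eq:round} contradicts the choice of $T$. Hence $T$ is a threshold vector. \qed

\subsection{Proof of Theorem~\ref{thm:min}}\label{sec:pfmin}

We first construct, for each essential $\lambda$, a feasible law at which $\lambda$ is the only rigid price with zero slack.

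Let $\mathcal A_\lambda$ consist of the binary points of $\Gamma_\lambda$ and one point of $\Gamma_\lambda\cap\cF(s)$ for each $s\in\mathcal V$. Then $\conv\mathcal A_\lambda=\conv\Gamma_\lambda$ and $H\mathcal A_\lambda=\mathcal V$. Since $\alpha$ is interior to $\mathcal P_\lambda^\diamond$, we can write $\alpha=\E[X]+v$, where $X$ has support exactly $\mathcal A_\lambda$ and $v$ is as follows. If $\diamond=\ec$, then $v=0$. If $\diamond=\bc$, then $v_k>0$ where $\lambda_k=0$, and $v_k=0$ elsewhere. Here we used that the relative interior of a sum of convex sets is the sum of their relative interiors. The law $\mu_\lambda$ of $HX$ is feasible, has support $\mathcal V$, and has $\Delta_\lambda(\mu_\lambda)=0$.

Suppose $\lambda'\in\cR_\diamond$ also has zero slack at $\mu_\lambda$. By \eqref{eq:slack}, $\mathcal A_\lambda\subseteq\Gamma_{\lambda'}$ and $(\lambda')\T v=0$. By part 4 of Proposition~\ref{prop:circ}, $\lambda'$ is orthogonal to every circuit orthogonal to $\lambda$. If $\diamond=\bc$, it also vanishes wherever $\lambda$ does. Rigidity of $\lambda$ gives $\lambda'=\pm\lambda$.

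The minus sign is impossible for $\diamond=\bc$. For $\diamond=\ec$, it would make one point of $\cF(\frac12H\one)$ both minimize and maximize $\lambda\T x$ on that set, which contains $\frac12\one\pm\epsilon\lambda$. So $\lambda'=\lambda$.

For a law $\mu$ in our class with support $\mathcal V$, put $\mu^{[\epsilon]}=\mu+\epsilon(\mu-\mu^0)$. For small $\epsilon>0$ this is again a law in the class. By \eqref{eq:strict}, $\mu_\lambda^{[\epsilon]}$ has negative slack at $\lambda$ and is infeasible. So some inequality $i=i(\lambda)$ fails along a sequence $\epsilon\downarrow0$. Since $\mu_\lambda$ itself is feasible,
\[
\int\varphi_i\,d\mu_\lambda=0,\qquad\int\varphi_i\,d\mu^0<0 .
\]

Suppose that $i(\lambda)=i(\lambda')=i$ for distinct essential prices, and let $\bar\mu=\frac12(\mu_\lambda+\mu_{\lambda'})$. Every rigid price has positive slack at $\bar\mu$. By Lemma~\ref{lem:rigid}, $\bar\mu^{[\epsilon]}$ is feasible for small $\epsilon>0$. But
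\[
\int\varphi_i\,d\bar\mu^{[\epsilon]}=-\epsilon\int\varphi_i\,d\mu^0>0,
\]
a contradiction. Thus $\lambda\mapsto i(\lambda)$ is injective. \qed

\subsection{Proof of Theorem~\ref{thm:max}}\label{sec:pfmax}

By claim 3 of Theorem~\ref{thm:ec}, every maximal law has the stated form. For the converse we prove more. If $T$ is a threshold vector and $X$ is an input, both with mean $\alpha$, then
\begin{equation}\label{eq:uniq}
HT\cx HX\quad\text{implies that $X$ and $T$ have the same law.}
\end{equation}

Take $\lambda$ and $u_b$ from \eqref{eq:thr}, so that $T\in\Gamma_\lambda$ almost surely. Fix $b$ in the support of $T$, and put $\ell(s)=\lambda\T b+u_b\T(s-Hb)$. On the cube,
\[
d(x):=\lambda\T x-\ell(Hx)=\sum_k|h_k\T u_b-\lambda_k|\,|x_k-b_k|,
\]
which vanishes only at $x=b$. For $\epsilon>0$, the convex function $\varphi=\max\{f_\lambda,\ell+\epsilon\}$ satisfies
\[
\lambda\T\alpha+\epsilon\,\Prob\{T=b\}\le\E[\varphi(HT)]\le\E[\varphi(HX)]\le\lambda\T\alpha+\E[(\epsilon-d(X))_+].
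\]
Cancel $\lambda\T\alpha$, divide by $\epsilon$ and let $\epsilon\downarrow0$. This gives $\Prob\{T=b\}\le\Prob\{X=b\}$. The left-hand sides sum to one, which proves \eqref{eq:uniq}.

Let $r=1$. Replace $T_k$ by $1-T_k$ wherever $h_k<0$. The events $\{T_k=1\}$ are then nested, so $\alpha$ determines the law of $T$. By Theorem~\ref{thm:ec}, $HT$ dominates every decomposable law.

Let $r\ge2$, and number the columns so that $h_1,h_2$ are independent. Let $G$ be a standard Gaussian variable, and let $u$ be orthogonal to no column. For suitable thresholds, the indicators of the events $\{Gh_k\T u>\lambda_k\}$ form a threshold vector $T$ with mean $\alpha$. We can choose $u$ to make $(h_1\T u)(h_2\T u)$ either positive or negative. Then $\Prob\{T_1=T_2=1\}$ equals $\min\{\alpha_1,\alpha_2\}$ or $(\alpha_1+\alpha_2-1)_+$, respectively. These numbers differ. By \eqref{eq:uniq}, an input for a greatest law would have both laws, which is impossible. \qed

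\section{Signaling for EC-OIC and BC-OIC}\label{sec:signal}

Once $a$ and $t$ are chosen for the law of $S$, the transmitter maps each symbol $s$ to $\xi_{a,t}(s)$ by solving the linear program \eqref{eq:xi}. No randomization is needed, even for a finite constellation. Only the $n-r$ antennas outside $\cU_0$ need an intermediate level.

\begin{remark}
The number $n-r$ cannot be lowered in general. If $S=H\alpha$ is constant and $\alpha\in(0,1)^n$, a deterministic map for the EC-OIC must output $\alpha$. If at most $r$ antennas may be away from their resting levels, at least $n-r$ antennas need a level in $(0,1)$.
\end{remark}

\begin{example}[Two intervals per antenna in a MISO channel]
Let $r=1$ and $h_k>0$. The $2n$ numbers $a_k/h_k$ and $(a_k+1)/h_k$ are distinct. Attach to them intervals of lengths $h_kt_k$ and $h_k(1-t_k)$, respectively, and lay these along $\cS$ in increasing order of the numbers. By \eqref{eq:boxes}, only antenna $k$ varies while $s$ crosses one of its intervals. So every feasible law has an interval partition with at most two intervals per antenna, and only one for an antenna chosen in advance. The bound given for the greedy partition in \cite[Sec.~7]{Chen1} is $n-k+1$ intervals for antenna $k$.
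\end{example}

\begin{example}[Rank $n-2$]
Let $n=r+2$, and suppose that any $r$ columns are independent. Up to sign there is one circuit for each $k$, with support $[n]\setminus\{k\}$. The rigid prices of the EC-OIC are the normalized projections of the vectors $\pm e_k$ onto $\ker H$. Hence a random vector $S$ in $\cS$ with mean $H\alpha$ is decomposable if and only if
\[
\E\Big[\min_{x\in\cF(S)}x_k\Big]\le\alpha_k\le\E\Big[\max_{x\in\cF(S)}x_k\Big]\qquad\text{for all }k\in[n].
\]
The antennas can thus be checked one at a time. This already fails for $r=2$ and $n=5$. There \eqref{eq:lower} and Theorem~\ref{thm:min} show that, for almost every $H$ and $\alpha=\frac12\one$, at least $18$ inequalities are needed rather than $10$.
\end{example}

\section{Conclusion}\label{sec:concl}

We have extended the decomposition theorem of~\cite{Chen1} to all rank-deficient MIMO channels, with a shortest list of moment constraints and a continuous three-level signaling map. The high-SNR capacities of the EC-OIC and the BC-OIC follow.

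Two questions remain. The parameters of our signaling map come from a fixed-point argument, and we give no recursion for them like the greedy one in rank one. Also, Theorem~\ref{thm:count} finds the growth of the shortest list in the worst case, but not for each individual $\alpha$.

\appendix

\section{Proof of Theorem~\ref{thm:count}}\label{app:count}

\emph{Upper bound.} The support of a circuit extends to a spanning set of $r+1$ columns, which supports no other circuit up to sign. So there are at most $\binom n{r+1}$ circuits up to sign. A rigid price is determined up to sign by $n-r-1$ circuits if $\diamond=\ec$. It is determined by $n-1$ circuits and unit vectors if $\diamond=\bc$. With $M=2n^{r+1}$, and using $n^n\le e^nn!$, we get
\[
|\cR_\diamond|\le\frac{2M^n}{(n-r-1)!}\le C^n(n!)^r .
\]

\emph{Many rigid prices.} Assume that any $r$ columns are independent, and let $k\geq r+1$. Call $\lambda\in\R^k$ rigid for $H_{[k]}$ if the circuits of $H_{[k]}$ orthogonal to it span a space of dimension $k-r-1$. Identify $\lambda$ with $c\lambda+H_{[k]}\T u$ for $c>0$. There are finitely many classes, and for $k=n$ they correspond to the members of $\cR_\ec$.

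Consider the hyperplanes $h_j\T u=\lambda_j$, $j\le k$. A \emph{vertex} is a point on at least $r$ of them, and it is \emph{simple} if it lies on exactly $r$. A circuit is orthogonal to $\lambda$ exactly when the $r+1$ hyperplanes in its support meet. Changing $\lambda$ within its class translates and dilates the arrangement.

We assume further that, for each $r<k<n$ and each rigid class for $H_{[k]}$, the function $h_{k+1}\T u$ takes different values at different vertices. Given the first $k$ columns, this excludes finitely many hyperplanes for $h_{k+1}$. By Fubini's theorem both assumptions hold for almost every $H$.

Call a rigid class \emph{good} if exactly $k-r-1$ vertices lie on $r+1$ hyperplanes each and all other vertices are simple. The number of simple vertices is then
\[
v_k=\binom kr-(r+1)(k-r-1).
\]
For $k=r+1$ there are two rigid classes, and both are good.

Given a good $\lambda$ and a simple vertex $u$, set $\lambda_{k+1}=h_{k+1}\T u$. The new hyperplane contains no other old vertex. Each new vertex lies on at most $r-1$ old hyperplanes, and so is simple. Up to sign, exactly one new circuit is orthogonal to the extended vector. It involves the index $k+1$ and is thus independent of the old circuits. So the extension is good.

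Different choices give different classes. Indeed, fix one representative of each old class. An extension determines its old class by restriction. If two extensions of the same $\lambda$ are equivalent, then $\lambda=c\lambda+H_{[k]}\T u$. A rigid $\lambda$ is not in the row space of $H_{[k]}$, so $c=1$ and $u=0$, and the extensions coincide. Therefore
\begin{equation}\label{eq:lower}
|\cR_\ec|\ge2\prod_{k=r+1}^{n-1}v_k .
\end{equation}
Now $v_{r+1}=r+1$, and $v_{k+1}-v_k=\binom k{r-1}-(r+1)\ge0$ because $r\ge2$. Also $v_k\sim k^r/r!$ as $k\to\infty$. So $v_k\ge c_r(k+1)^r$ for some $c_r>0$, and $|\cR_\ec|\ge C^{-n}(n!)^r$.

\emph{They are all essential on an open set.} For $u$ orthogonal to no column, let $b(u)$ be the binary vector with $b_k(u)=1$ exactly when $h_k\T u>0$. Let $\Omega$ be the interior of the convex hull of these vectors. For every $\lambda$ we have $b(u)\in G_\lambda(cu)$ when $c$ is large. So $\Omega\subseteq\operatorname{int}\mathcal P^\ec_\lambda$, and $N_\ec(H,\alpha)=|\cR_\ec|$ on $\Omega$.

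No two columns are parallel. Crossing the hyperplane $h_k\T u=0$ at a generic point therefore changes only $b_k(u)$, and the convex hull has dimension $n$. It is symmetric about $\frac12\one$, so $\frac12\one\in\Omega$. If $H$ is pointed, the hull contains $0$ and $\one$. Then $\Omega$ contains the open segment between them.

\emph{The BC-OIC.} Let $H$ be pointed and $\lambda\in\Lambda_\ec(H,\alpha)$. The polyhedron $\{u:H\T u\preccurlyeq\lambda\}$ is nonempty and contains no line, so it has a vertex $u$. The vector $\hat\lambda=\lambda-H\T u$ is nonzero and nonnegative, and it vanishes on a basis. The unit vectors indexed by that basis span a complement of $\ker H$. Hence $\hat\lambda/\|\hat\lambda\|\in\cR_\bc$. This price is essential because $\Gamma_{\hat\lambda}=\Gamma_\lambda$. Its normalized projection onto $\ker H$ is $\lambda$, so $N_\bc\ge N_\ec$. This proves part 2.

\emph{The average.} Each $\mathcal P^\ec_\lambda$ contains an $n$-dimensional simplex with integer vertices, and so has volume at least $1/n!$. Thus
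\[
\int_{(0,1)^n}N_\ec(H,\alpha)\,d\alpha=\sum_{\lambda\in\cR_\ec}\vol\mathcal P^\ec_\lambda\ge\frac{|\cR_\ec|}{n!},
\]
which proves part 3. \qed

\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}

Let $g(\lambda)=\lambda\T\alpha+\log W(\lambda)$, on the domain specified after \eqref{eq:gamma}.

\emph{Existence of a minimizer.} Put $\alpha'=\alpha$ if $\diamond=\ec$ and $\alpha'=\alpha/2$ if $\diamond=\bc$. The cube contains a ball of some radius $2\rho>0$ about $\alpha'$. For $\lambda\neq0$, let $\mathcal B$ be the ball of radius $\rho/2$ about $\alpha'-\rho\lambda/\|\lambda\|$. On $H\mathcal B$ we have $f_\lambda\le\lambda\T\alpha-\rho\|\lambda\|/2$. So
\[
g(\lambda)\ge\tfrac12\rho\|\lambda\|+\log\vol(H\mathcal B),
\]
and the volume is positive and independent of $\lambda$. The continuous function $g$ thus has a minimizer $\lambda^*$.

\emph{Lower bound.} Let $S^*$ have density $e^{-f_{\lambda^*}}/W(\lambda^*)$ on $\cS$. For $\nu$ in the domain and $\epsilon>0$, \eqref{eq:props} gives
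\[
0\le g(\lambda^*+\epsilon\nu)-g(\lambda^*)\le\epsilon\nu\T\alpha+\log\E\big[e^{-\epsilon f_\nu(S^*)}\big].
\]
Divide by $\epsilon$ and let $\epsilon\downarrow0$ to get $\E[f_\nu(S^*)]\le\nu\T\alpha$. If $\diamond=\ec$, the choices $\nu=\pm H\T u$ also give $\E[S^*]=H\alpha$. By Theorems~\ref{thm:ec} and~\ref{thm:bc}, $S^*$ is feasible.

The differentiable function $c\mapsto g(c\lambda^*)$, $c>0$, is minimal at $c=1$. This gives $\E[f_{\lambda^*}(S^*)]=(\lambda^*)\T\alpha$, and hence $\mathsf h(S^*)=g(\lambda^*)=\gamma_\diamond$. The entropy power inequality~\cite{CT},
\[
e^{2\mathsf h(S^*+Z)/r}\ge e^{2\mathsf h(S^*)/r}+2\pi e\sigma^2,
\]
now proves the lower bound.

\emph{Upper bound.} We use an auxiliary output density with a boundary layer, in the manner of~\cite{McK,LMW}. Write $\cS=\{y:\ell_j(y)\le0,\ j\in[q]\}$, where the $\ell_j$ are affine with unit gradients, and let $\ell=\max_j\ell_j$. Let $\tilde f(y)$ be the value of $f_{\lambda^*}$ at the point of $\cS$ nearest to $y$. This function is bounded and has some Lipschitz constant $L_0$. Put
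\[
\Psi(y)=\sum_{j=1}^q\psi\big(\ell_j(y)/\sigma\big),\qquad
\psi(v)=\begin{cases}1-v,&v>0,\\0,&v\le0.\end{cases}
\]
Let $S$ be feasible and $Y=S+Z$. Nonnegativity of relative entropy gives
\begin{equation}\label{eq:dual}
\mathsf h(Y)\le\E[\tilde f(Y)]-\E[\Psi(Y)]+\log\int_{\R^r}e^{-\tilde f+\Psi}\,dy .
\end{equation}
We bound the three terms in turn. First, by \eqref{eq:slack},
\[
\E[\tilde f(Y)]\le(\lambda^*)\T\alpha+L_0\sigma\sqrt r .
\]

Second, given $S=s$, the variable $\ell_j(Y)/\sigma$ has the law of $G-c$, with $G$ standard Gaussian and $c\ge0$. Conditioned on being positive, it has density proportional to $e^{-cv-v^2/2}$ on $v>0$. The mean of this density decreases in $c$ and equals $\sqrt{2/\pi}<1$ at $c=0$. Hence $\E[\Psi(Y)]\ge0$.

Third, $\Psi=0$ on $\cS$, and $\Psi\le q-\ell/\sigma$ outside $\cS$. Choose $y_0$ with $\ell(y_0)=-\eta<0$. For $\tau\geq0$, convexity of $\ell$ gives $\{\ell\le\tau\}\subseteq y_0+(1+\tau/\eta)(\cS-y_0)$. So for $\sigma\le1$,
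\begin{align*}
\int_{\R^r\setminus\cS}e^{-\ell/\sigma}\,dy
&=\int_0^\infty e^{-v}\vol\{0<\ell\le\sigma v\}\,dv\\
&\le\vol(\cS)\int_0^\infty e^{-v}\big((1+\sigma v/\eta)^r-1\big)\,dv=O(\sigma).
\end{align*}
The integral in \eqref{eq:dual} is therefore $W(\lambda^*)+O(\sigma)$.

Altogether $\mathsf h(Y)\le\gamma_\diamond+\kappa\sigma$, with $\kappa$ independent of $S$ and $\sigma$. Subtracting $\mathsf h(Z)=\frac r2\log(2\pi e\sigma^2)$ finishes the proof. \qed

\end{document}
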